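# Global Convergence of Online Identification under Ergodic Data: Avoidance of Saddle Points and a Sharp Feedback Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ODE method shows that a recursive algorithm driven by ergodic data follows its averaged dynamics, but it does not exclude convergence to a saddle point. The classical theorems that exclude it rely on martingale or Markov structure. We prove that an algorithm with gains of order $1/k$, started anywhere, almost surely avoids its excited unstable equilibria whenever the data are stationary and ergodic and each sample has a conditional density given the past. No mixing is assumed, and the data may contain feedback. This gives global convergence of the online EM algorithm for mixed linear regression in stationary closed loops with nearly elliptical regressors. For data that are only asymptotically stationary, we find the critical amount of feedback. Let $\lambda$ be the unstable eigenvalue at the saddle points of the likelihood, and let the first $n$ regressors use $r\log_2 n$ bits of feedback. Global convergence always holds if $r<\lambda$, and it can fail for every $r>\lambda$. The failure occurs under all the assumptions of the global convergence theorem of Liu, Liu and Guo.

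**Index Terms**—Mixed linear regression, online identification, ergodic data, avoidance of traps, feedback, global convergence.

## I. Introduction

Recursive algorithms in identification and learning are usually analyzed through an averaged ordinary differential equation (ODE) [1], [2]. This method suits control systems because it needs little more than the convergence of time averages. When the criterion is not convex, however, the ODE has unstable equilibria, and averaging alone cannot decide whether the algorithm converges to them.

Mixed linear regression (MLR) is a basic instance. For independent Gaussian regressors, the expectation-maximization (EM) algorithm for the symmetric model converges locally [3] and from a random start [4]. Liu, Liu and Guo [5] introduced an online EM algorithm. They stated that it converges from every nonzero initial value when the regressors are asymptotically stationary and ergodic with a rotation-invariant limit, with feedback allowed. Their later paper [6] weakens the data conditions for a different algorithm, which requires unequal mixture weights. The analysis in [5] takes the equilibria to be $0$ and $\pm\beta^*$. There is also a sphere of saddle points orthogonal to $\beta^*$, as shown for Gaussian regressors in [4, Sec. 2.3]. Global convergence depends on whether dependent data can hold the algorithm on this sphere.

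This is the problem of avoidance of traps. The theorems of Pemantle [7] and Brandière and Duflo [8], and their developments [2], [9], [10], write the noise as a martingale difference plus a small, typically square summable, remainder. An adaptation to Markov noise is outlined in [11]. The pathwise framework of [12] relaxes excitation and smoothness requirements. Ergodic averages can converge arbitrarily slowly, so the remainder can be much larger than the martingale that is supposed to push the algorithm away. Under feedback, it can also react to that martingale.

To our knowledge, three questions have remained open. First, does avoidance of traps hold for ergodic data with no further structure? Second, is online EM globally convergent in a stationary closed loop? Third, what happens when the loop is stationary only in the limit, as in adaptive control? Our contributions are the following.

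- We prove avoidance of traps for general recursive algorithms, from every initial value, for stationary ergodic data with conditional densities (Theorem 1).
- We deduce global convergence of online EM in such closed loops when the regressor law is close to an elliptical one (Theorem 2).
- We determine the critical feedback rate for nonstationary data (Theorems 3 and 4). In particular, the conclusion of [5, Theorem 1] holds in open loop, but that theorem is false as stated.

The main idea is an entropy argument. If a trajectory is trapped, one early sample can be reconstructed from rounded values of the others. A stationary process has the same entropy rate in both directions of time, so this contradicts the unpredictability of new samples.

Several ingredients come from earlier work. Comparing two trajectories to show that a trapping region is thin is an idea used in [13]. Quadratic cones are standard in dominance analysis [14], and entropy rates of rounded processes are studied in [15]. The form of our threshold is suggested by the data-rate theorem of control [16], [17]. Attacks that hold an optimizer near a saddle by corrupting its gradients appear in [18].

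Section II formulates the problem and Section III describes the algorithms. The results are stated in Section IV and proved in Section V, with auxiliary proofs in the Appendix. Section VI concludes.

## II. Problem Formulation

### A. Basic Notations

We write $\|\cdot\|$ for the Euclidean norm and $Q[v]=v^\top Qv$. The standard basis vectors are $\mathbf e_1,\mathbf e_2,\dots$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\mathcal P_\ell$ be the space of probability laws with finite $\ell$-th moment. Convergence in $\mathcal P_\ell$ means convergence of the integrals of all continuous functions of growth $O(1+\|\cdot\|^\ell)$. Equivalently, it is weak convergence together with uniform integrability of $\|\cdot\|^\ell$.

**Definition 1.** A sequence $\{s_k\}$ has *empirical limit* $\nu\in\mathcal P_\ell$ if $n^{-1}\sum_{k<n}\delta_{s_k}\to\nu$ in $\mathcal P_\ell$.

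A stationary ergodic sequence with finite $\ell$-th moment has its marginal law as empirical limit, almost surely (a.s.).

Let $\mathcal G$ be the set of laws in $\mathcal P_4$ that have a density and make $\Sigma^{-1/2}\phi$ rotation invariant, where $\Sigma=\mathbb E\phi\phi^\top$. We call these laws elliptical.

### B. Problem Statement

The symmetric MLR model is
$$y_{k+1}=z_k\beta^{*\top}\phi_k+w_{k+1},\tag{1}$$
with regressor $\phi_k\in\mathbb R^d$, hidden label $z_k\in\{-1,1\}$, and noise of known variance $\sigma^2$. Throughout, $d\ge2$ and $\beta^*\neq0$. We ask which kinds of dependence in the data allow online EM to identify $\pm\beta^*$ from every initial value.

## III. Online Algorithms

### A. General Recursive Algorithm

Let $D\subset\mathbb R^p$ be open, fix $x_0\in D$, and consider
$$x_{k+1}=x_k+\gamma_kH(x_k,\gamma_k,\xi_k),\qquad \gamma_k=\frac1{k+2},\qquad \xi_k=(e_k,\zeta_k,\dots,\zeta_{k-q}).\tag{2}$$
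Here $\zeta_k=(\zeta_k^1,\dots,\zeta_k^m)$ is the new sample, and $e_k$ is an optional exogenous vector. The dependence of $H$ on $\gamma_k$ covers gains $c/(k+k_0)$ and least squares (LS) gains.

### B. Online EM Algorithm

The algorithm of [5] is
$$\begin{aligned}P_{k+1}^{-1}&=P_k^{-1}+\phi_k\phi_k^\top,\\ \beta_{k+1}&=\beta_k+P_{k+1}\phi_k\Big[y_{k+1}\tanh\Big(\frac{\beta_k^\top\phi_k\,y_{k+1}}{\sigma^2}\Big)-\beta_k^\top\phi_k\Big].\end{aligned}\tag{3}$$
We call it *globally convergent* if, for all $\beta_0\ne0$ and $P_0>0$, a.s. either $\beta_k\to\beta^*$ or $\beta_k\to-\beta^*$.

The asymmetric model adds a term $\theta^{*\top}\phi_k$ to (1). For it, the two-step algorithm of [5] computes the recursive LS estimate $\theta_k$ and runs (3) with $y_{k+1}-\theta_k^\top\phi_k$ in place of $y_{k+1}$.

## IV. Main Results

### A. Avoidance of Traps under Stationary Data

**Assumption 1.** The process $\{(e_k,\zeta_k)\}_{k\in\mathbb Z}$ is stationary and ergodic, with finite $\ell$-th moment for some $\ell\ge1$. The conditional law of $\zeta_0$ given $\{\zeta_k\}_{k<0}$ and $\{e_k\}_{k\in\mathbb Z}$ a.s. has a density on $\mathbb R^m$.

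**Assumption 2.** The function $H$ is $C^1$ for $x\in D$, $\gamma\in[0,\frac12]$ and all $\xi$, and $x+\gamma H\in D$. For $x$ in any compact subset of $D$,
$$\|H\|+\|\partial_xH\|+\|\partial_\xi H\|\le C(1+\|\xi\|^\ell).$$

**Remark 1.** The conditional density need not be bounded or smooth, and it may depend on the entire past. Since $\xi_k$ contains lagged samples, the setting includes stationary mixture autoregressions and feedback ARX systems with dithered inputs.

Put $h(x)=\mathbb EH(x,0,\xi_0)$ and $A(x)=\partial_xh(x)$. The effect of one coordinate of a sample on the algorithm is the random vector
$$v_i(x)=\frac{\partial}{\partial\zeta_0^i}\sum_{k=0}^qH(x,0,\xi_k).$$

**Definition 2.** A compact set $K\subset D$ is an *excited unstable set* with exponent $a>0$ if there are a symmetric matrix $Q$ and a coordinate $i$ such that:

- (U1) every segment $[x,x']$ with $x,x'\in K$ and $Q[x-x']\ge0$ lies in $D$, and $A^\top Q+QA>2aQ$ at all its points;
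- (U2) $\mathbb P(Q[v_i(x)]>0)>0$ for every $x\in K$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x_0\in D$ be arbitrary.*

*(i) If $K$ is an excited unstable set, then $\mathbb P(x_k\in K\text{ for all large }k)=0$.*

*(ii) Let $\Pi(x)$ be the spectral projection of $A(x)$ for the eigenvalues with positive real part. Let $\mathcal U$ be the set of zeros $x$ of $h$ such that $\mathbb P(\Pi(x)v_i(x)\ne0)>0$ for some $i$. Then*
$$\mathbb P(x_k\text{ converges to a point of }\mathcal U)=0.$$

**Remark 2.** The equilibria need not be isolated or hyperbolic. Suppose that $\xi_k=\zeta_k$ and $H$ is real analytic in $\zeta$. A nonconstant analytic function has nonzero derivative almost everywhere. The condition in (ii) then says only that $\Pi(x)H(x,0,\zeta_0)$ is not a.s. zero, that is, the noise has an unstable component. This applies, for example, to stochastic gradient descent at strict saddles.

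**Remark 3.** A marginal density cannot replace the conditional one. Take $H=x+\zeta$, $x_0=0$ and $c_k=1/((k+2)(k+3))$, so that $x_n=(n+2)\sum_{k<n}c_k\zeta_k$. The $c_k$ are positive and strictly decreasing, so $\sum c_kt^k$ has no zero in $|t|\le1$. By Wiener's lemma its reciprocal $\sum d_jt^j$ has summable coefficients. Infinitely many are nonzero, since $c_k$ does not decay exponentially.

Let $S_k$ be i.i.d., equal to $0$ with probability $0.99$ and standard normal otherwise. Then $\zeta_k=\sum_jd_jS_{k+j}$ is stationary, ergodic and centered, has a density, and satisfies $\sum_kc_k\zeta_k=S_0$. On $\{S_0=0\}$, the ergodic theorem and summation by parts give $x_n=-(n+2)\sum_{k\ge n}c_k\zeta_k\to0$.

### B. Global Convergence in Stationary Closed Loops

**Assumption 3.** There is a filtration $\{\mathcal F_k\}$ such that $\phi_k$ is $\mathcal F_k$-measurable, while $(z_k,w_{k+1})$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. The labels have a common law, and $w_{k+1}\sim\mathcal N(0,\sigma^2)$ is independent of $z_k$.

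**Theorem 2.** *Consider model (1) under Assumption 3. Every $\mu_0\in\mathcal G$ has a neighborhood $\mathcal N$ in $\mathcal P_4$, depending on the model, with the following property. If $\{(\phi_k,y_{k+1})\}_{k\in\mathbb Z}$ is stationary and ergodic, the law of $\phi_0$ lies in $\mathcal N$, and $\phi_0$ has a conditional density given the earlier data, then (3) is globally convergent.*

**Example 1.** Consider the output feedback
$$\phi_{k+1}=F\phi_k+g\,y_{k+1}+\eta_{k+1},$$
where $F$ is stable and $\{\eta_k\}$ is an independent nondegenerate Gaussian white noise. For small $g$, the matrices $F\pm g\beta^{*\top}$ are contractions in a common norm. There is then a stationary ergodic solution, which tends in $L^4$ to a Gaussian one as $g\to0$. Theorem 2 applies for all small $g$, for equal as well as unequal mixture weights.

### C. The Critical Feedback Rate

We now drop stationarity and measure feedback in bits.

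**Definition 3.** The regressors have *feedback rate at most $r$* if there are an $\mathcal F_0$-measurable random element $U$ and random binary strings $\mathsf m_n$, of deterministic lengths $l_n$, such that $(\phi_0,\dots,\phi_n)$ is a measurable function of $(U,\mathsf m_n)$ and
$$\limsup_{n\to\infty}\frac{l_n}{\log_2n}\le r.$$

Thus $r$ counts bits per doubling of the sample size. Open-loop regressors have rate $0$, however dependent they are.

Let $\psi_s(y)=y\tanh(sy)$ and $M(s,u)=\mathbb E\psi_s(u+w)$ with $w\sim\mathcal N(0,1)$. Write $M_s,M_u$ for the partial derivatives of $M$. For $\phi\sim\mu_0\in\mathcal G$, put $X=\Sigma^{-1/2}\phi$ and $b=(\beta^{*\top}\Sigma\beta^*)^{1/2}/\sigma$. Define $\rho>0$ and $\lambda$ by
$$\rho=\mathbb E[X_1M(\rho X_1,bX_2)],\qquad \lambda=\frac b\rho\,\mathbb E[X_1X_2M_u(\rho X_1,bX_2)].\tag{4}$$
Lemma 4 shows that $\rho$ exists and is unique, that $\lambda>0$, and that $\lambda\to1$ as $b\to\infty$.

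**Theorem 3.** *Let Assumption 3 hold, and let $\{\phi_k\}$ a.s. have empirical limit $\mu_0\in\mathcal G$ in $\mathcal P_4$. If the feedback rate is at most $r<\lambda$, then (3) is globally convergent.*

**Corollary 1.** *For the asymmetric model with equal weights, Theorems 2 and 3 hold for the two-step algorithm, and $\theta_k\to\theta^*$ a.s.*

**Theorem 4.** *Let $\mu_0\in\mathcal G$ have density $\bar g$, and let $r>\lambda$ and $\epsilon>0$. There are a matrix $P_0>0$, a nonempty open set of initial values $\beta_0\neq0$, and a feedback law of rate at most $r$ obeying Assumption 3, such that the following hold for each of these $\beta_0$.*

*(a) The regressors a.s. have empirical limit $\mu_0$ in $\mathcal P_4$. Their densities converge pointwise to $\bar g$, and $\{\|\phi_k\|^4\}$ is uniformly integrable.*

*(b) The total variation distance between the laws of $(\phi_k,\phi_{k+1},\dots)$ and $(\phi_{k+1},\phi_{k+2},\dots)$ tends to zero.*

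*(c) With probability at least $1-\epsilon$, $\beta_k$ converges to a point $\beta_\infty\ne0$ with $\beta_\infty^\top\Sigma\beta^*=0$.*

**Remark 4.** For rotation-invariant $\bar g$, these data satisfy Assumptions 1–3 of [5], so (c) contradicts [5, Theorem 1]. We refer to the arXiv text of that paper. Our feedback law depends on $\beta^*$, which those assumptions permit. Clustering fails as well: by reflection symmetry, the rule $\operatorname{sgn}(y\,\beta_\infty^\top\phi)$ gives the correct label with probability exactly $1/2$ when $\phi\sim\mu_0$. At high signal-to-noise ratio, the critical rate is about one bit per doubling of the sample size.

## V. Proofs of the Main Results

### A. Proof of Theorem 1

For $\tau>0$, the *window* at $n$ is $W=\{k:n\le k<n^+\}$, where $n^+=\lceil e^\tau n\rceil$. The first two lemmas are proved in the Appendix.

**Lemma 1.** *Let $\{s_k\}$ have empirical limit $\nu\in\mathcal P_\ell$. Let $F(x,\gamma,s)$ be continuous and bounded by $C(1+\|s\|^\ell)$ for $x$ in a compact set $\mathcal C$ and $\gamma\in[0,\frac12]$. Put $\bar F(x)=\int F(x,0,s)\,d\nu$. For all $\tau,\varrho>0$,*
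$$\limsup_{n\to\infty}\ \sup\Big\|\sum_{k\in W}\gamma_kF(u_k,\gamma_k,s_k)-\tau\bar F(u_n)\Big\|\le\tau\,\varepsilon_F(\varrho),\tag{5}$$
*where the supremum is over $u_k\in\mathcal C$ with $\|u_k-u_n\|\le\varrho$. The function $\varepsilon_F$ depends only on $(F,\mathcal C,\nu)$ and tends to $0$ as $\varrho\to0$. It vanishes if $F$ depends only on $s$.*

**Lemma 2.** *On a window, let $\Delta_{k+1}=(I+\gamma_kA_k)\Delta_k+\gamma_kr_k$ with $\|A_k\|\le L_k$ and $\|r_k\|\le\delta L_k$. If $\sum_W\gamma_kL_k\le B\tau\le1$ and $\|\sum_W\gamma_kA_k-\tau\bar A\|\le\tau\varepsilon$, then*
$$\|\Delta_{n^+}-(I+\tau\bar A)\Delta_n\|\le\tau(\varepsilon+2B^2\tau)\|\Delta_n\|+3B\tau\delta.$$

The next lemma is deterministic. Put $\Xi_k=(e_k,\dots,e_{k+q},\zeta_{k-q},\dots,\zeta_{k+q})$. Fix a law $\nu\in\mathcal P_\ell$ for $\Xi_0$, and use it to define $h$ and (U2). Call a data path $\omega=(e_k,\zeta_k)_{k\ge-q}$ *typical* if $\{\Xi_k\}$ has empirical limit $\nu$.

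**Lemma 3.** *Let $K$ be an excited unstable set with exponent $a$ and coordinate $i$. The typical paths on which $x_k$ eventually stays in $K$ form a countable union of Borel sets $\mathcal T$, each with constants $N,C$ having the following property. Let $\omega,\omega'\in\mathcal T$, $n>N+q$ and $\delta\in[0,1]$. Suppose that up to time $n$ the two paths have the same $e_k$, and all their coordinates $\zeta_k^j$ other than $\zeta_N^i$ differ by at most $\delta$. Then*
$$|\zeta_N^i(\omega)-\zeta_N^i(\omega')|\le C(\delta+n^{-a}).\tag{6}$$

*Proof.* **Step 1: Growth inside the cone.** Let $\hat K$ be the union of the segments in (U1). It is compact, so $A^\top Q+QA\ge2aQ+3\eta I$ on $\hat K$ for some $\eta>0$. Let $\mathcal C\subset D$ be a compact neighborhood of $\hat K$.

By Assumption 2, we can choose $L_k=C(1+\|\xi_k\|^\ell)$ to bound $H$ and $\partial_xH$ on $\mathcal C$, and so that changing each coordinate of $\xi_k$ by at most $\delta\le1$ changes $H$ by at most $\delta L_k$. Put $B=1+\int L_0\,d\nu$.

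For a small $\tau$ to be fixed below, Lemma 1 gives every typical trapped path a least index $n_*$ such that, for all $n\ge n_*$:

- $x_n\in K$ and $\sum_W\gamma_kL_k\le B\tau$;
- the supremum in (5), with $F=\partial_xH$ and $\varrho=B\tau$, is at most $\tau(\varepsilon_F(B\tau)+\tau)$.

Take two such paths, and a window beyond both indices on which the coordinates of their $\xi_k$ differ by at most $\delta$. Let $\Delta_k=x_k-x_k'$ and suppose that $Q[\Delta_n]\ge0$.

Each trajectory moves by at most $B\tau$ in the window. For $t\in[0,1]$, the point $x_k'+t\Delta_k$ therefore stays within $B\tau$ of $x_n'+t\Delta_n\in\hat K$, and so lies in $\mathcal C$ if $\tau$ is small. Lemma 2 applies with
$$A_k=\int_0^1\partial_xH(x_k'+t\Delta_k,\gamma_k,\xi_k)\,dt,\qquad \bar A=\int_0^1A(x_n'+t\Delta_n)\,dt,$$
and $r_k=H(x_k',\gamma_k,\xi_k)-H(x_k',\gamma_k,\xi_k')$. The matrix $\bar A$ satisfies the same matrix inequality as $A$. Expanding the quadratic form gives
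$$Q[\Delta_{n^+}]\ge e^{2a\tau}Q[\Delta_n]+\tau\big\{(3\eta-o(1))\|\Delta_n\|^2-C\delta\|\Delta_n\|-C\delta^2\big\},$$
where $o(1)\to0$ as $\tau\to0$, independently of the paths. Fix $\tau$ so that this term is at most $\eta$. The expression in braces is then at least $\eta\|\Delta_n\|^2-C\delta^2$. Hence there is $C_0$ such that
$$Q[\Delta_n]>C_0\delta^2\quad\Longrightarrow\quad Q[\Delta_{n^+}]\ge e^{2a\tau}Q[\Delta_n].\tag{7}$$

**Step 2: A sample that pushes into the cone.** Fix a typical trapped path and a limit point $\bar x\in K$ of its trajectory. By (U2) and continuity, $Q[v_i(x)]\ge c>0$ whenever $x$ lies in a ball around $\bar x$ and $\Xi_0$ lies in some bounded open set $O$ with $\nu(O)>0$.

For a sufficiently small window length, the trajectory stays in this ball throughout infinitely many windows. Lemma 1, applied to a bump function supported in $O$, shows that every late window contains an index $N$ with $\Xi_N\in O$.

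The state $x_N$ does not depend on $\zeta_N$. Along the indices just found, $x_{N+k}=x_N+O(1/N)$ for $k\le q$. The chain rule gives
$$\frac{\partial x_{N+q+1}}{\partial\zeta_N^i}=\gamma_N\big(v_i(x_N)+o(1)\big),$$
with $v_i$ evaluated at $\Xi_N$. So $Q$ is positive on this derivative for some $N\ge n_*$.

**Step 3: The countable decomposition.** The state $x_{N+q+1}$ is a fixed $C^1$ function of the data up to time $N+q$. Choose a ball $O'$ with rational center and radius that contains these data. Take it so small that $Q$ has a positive lower bound on the convex hull of the values of $\partial x_{N+q+1}/\partial\zeta_N^i$ on $O'$.

Let $\mathcal T$ consist of the typical trapped paths with $n_*\le N$ and initial data in $O'$. These sets are Borel and countable in number. By Step 2 they cover all typical trapped paths.

Take $\omega,\omega'\in\mathcal T$ as in the statement. Let $t$ be the left side of (6), and put $n_0=N+q+1$. Integrating along a segment in $O'$ gives
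$$Q[\Delta_{n_0}]\ge ct^2-C\delta^2.$$
For $k\ge n_0$, the vector $\xi_k$ does not contain $\zeta_N$. Put $n_{j+1}=n_j^+$, so that $n_j\le Ce^{j\tau}$. If $Q[\Delta_{n_0}]>C_0\delta^2$, then (7) gives $Q[\Delta_{n_j}]\ge e^{2a\tau j}Q[\Delta_{n_0}]$ as long as $n_j\le n$. The left side is bounded because $K$ is compact. In all cases $Q[\Delta_{n_0}]\le C_0\delta^2+Cn^{-2a}$, and (6) follows. ∎

***Proof of Theorem 1.*** Almost every path is typical. If (i) fails, some set $\mathcal T$ from Lemma 3 has probability $p_0>0$.

Let $\delta\to0$ along powers of $1/2$. Put $\Lambda=\log(1/\delta)$ and $\alpha_k=\lfloor\zeta_k/\delta\rfloor\in\mathbb Z^m$. Let $\mathcal E$ be the $\sigma$-algebra generated by all the $e_k$, and let $\operatorname{Ent}$ denote Shannon entropy. Since $\mathbb E\|\zeta_0\|<\infty$, the integer part of $\zeta_0$ has finite entropy. Therefore
$$\operatorname{Ent}(\alpha_k^j)\le\Lambda+O(1).\tag{8}$$
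The same bound holds conditionally on any fixed event of positive probability.

**Step 1: Forward entropy.** Let $\pi_\delta$ be the conditional probability, given $\zeta_{<0}$ and $\mathcal E$, of the cube of side $\delta$ in which $\zeta_0$ falls. By Assumption 1 and Lebesgue's differentiation theorem, $\delta^{-m}\pi_\delta$ has a finite limit a.s. Fatou's lemma, applied to $-\Lambda^{-1}\log\pi_\delta\ge0$, gives
$$\operatorname{Ent}(\alpha_0\mid\alpha_{<0},\mathcal E)\ge\mathbb E[-\log\pi_\delta]\ge(m-o(1))\Lambda.$$

**Step 2: Time reversal.** Expand $n^{-1}\operatorname{Ent}(\alpha_1,\dots,\alpha_n\mid\mathcal E)$ by the chain rule, once in each order, and let $n\to\infty$. Stationarity and the shift invariance of $\mathcal E$ give
$$\operatorname{Ent}(\alpha_0\mid\alpha_{>0},\mathcal E)=\operatorname{Ent}(\alpha_0\mid\alpha_{<0},\mathcal E).$$
The block $(\alpha_{-q},\dots,\alpha_N)$ has $m'=m(N+q+1)$ scalar coordinates. Another use of the chain rule gives
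$$\operatorname{Ent}(\alpha_{-q},\dots,\alpha_N\mid\alpha_{>N},\mathcal E)\ge(m'-o(1))\Lambda.\tag{9}$$

**Step 3: Trapping lowers the backward entropy.** Reveal first the indicator of $\mathcal T$, then the $m'-1$ coordinates of the block other than $\alpha_N^i$. By (8), they contribute at most $(m'-1)\Lambda+O(1)$ to the left side of (9).

Two paths in $\mathcal T$ that share these coordinates, the sequence $\alpha_{>N}$ and all the $e_k$ satisfy (6) for every $n$. On $\mathcal T$, the remaining coordinate $\alpha_N^i$ can thus take at most $C+2$ values. On the complement of $\mathcal T$, its entropy is at most $\Lambda+O(1)$. The left side of (9) is therefore at most $(m'-p_0)\Lambda+O(1)$. This is a contradiction, and (i) is proved.

**Step 4: Unstable equilibria.** Let $x^*\in\mathcal U$. Choose $a>0$ below all the positive real parts of the eigenvalues of $A(x^*)$. With $A_a=A(x^*)-aI$ and $\Pi=\Pi(x^*)$, define
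$$Q[v]=\int_0^\infty\Big(\|e^{-tA_a}\Pi v\|^2-\kappa\|e^{tA_a}(I-\Pi)v\|^2\Big)dt.$$
Then $A_a^\top Q+QA_a=\Pi^\top\Pi+\kappa(I-\Pi)^\top(I-\Pi)>0$ for $\kappa>0$. For small $\kappa$ we also have $\mathbb P(Q[v_i(x^*)]>0)>0$.

By continuity and Fatou's lemma, both properties persist on a small closed ball around $x^*$. This ball is an excited unstable set. The interiors of countably many such balls cover $\mathcal U$, so (ii) follows from (i). ∎

### B. Proofs of Theorems 2 and 3

Algorithm (3) keeps its form under
$$(\phi,y,\beta,P)\mapsto(\Sigma^{-1/2}\phi,\ y/\sigma,\ \Sigma^{1/2}\beta/\sigma,\ \Sigma^{1/2}P\Sigma^{1/2})$$
and under rotations. From now on we assume that $\sigma=1$, that $\mu_0$ is rotation invariant with $\Sigma=I$, and that $\beta^*=b\mathbf e_1$.

Put $R_k=P_k^{-1}/(k+1)$, $x_k=(\beta_k,R_k)$ and $\xi_k=\zeta_k=(\phi_k,y_{k+1})$. Then (3) has the form (2) on $D=\{R>0\}$, with
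$$H=\Big([(1-\gamma)R+\gamma\phi\phi^\top]^{-1}\phi\,[\psi_{\beta^\top\phi}(y)-\beta^\top\phi],\ \ \phi\phi^\top-R\Big).$$
Assumption 2 holds with $\ell=4$, because $|\psi_s(y)|\le|y|$, $|\psi_s'(y)|\le2$ and $|\partial_s\psi_s(y)|\le y^2$.

Let $\nu_\mu$ be the law of $(\phi,y)$ when $\phi\sim\mu$. Since $M$ is even in $u$, the mean field under $\nu_\mu$ is $h=(R^{-1}f_\mu(\beta),\,G_\mu-R)$, where
$$f_\mu(\beta)=\int\phi\,[M(\beta^\top\phi,\beta^{*\top}\phi)-\beta^\top\phi]\,d\mu,\qquad G_\mu=\int\phi\phi^\top d\mu.$$
Both $h$ and $\partial_xh$ are jointly continuous in $(x,\mu)\in D\times\mathcal P_4$. The identity $M(u,u)=u$ [5, Lemma 3] gives $f_\mu(\pm\beta^*)=0$ for every $\mu$.

Write $f=f_{\mu_0}$ and $J=\partial_\beta f$. Then $f=-\nabla V$ for
$$V(\beta)=\mathbb E\big[\tfrac12(\beta^\top\phi)^2-\log\cosh(y\,\beta^\top\phi)\big].$$
The next lemma extends the Gaussian picture of [4] to $\mathcal G$. It is proved in the Appendix.

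**Lemma 4.** *Equation (4) defines a unique $\rho>0$. The zero set of $f$ is*
$$Z=\{0,\beta^*,-\beta^*\}\cup S,\qquad S=\{\beta\perp\mathbf e_1:\|\beta\|=\rho\}.$$
*We have $J(0)>0$ and $J(\pm\beta^*)<0$. At $\beta\in S$, the symmetric matrix $J$ has eigenvalue $\lambda>0$ along $\mathbf e_1$, a negative eigenvalue along $\beta$, and eigenvalue $0$ in the directions tangent to $S$. Moreover, $\lambda\to1$ as $b\to\infty$.*

**Proposition 1.** *Let $0<a<\lambda$. There are a neighborhood $\mathcal N$ of $\mu_0$ and a compact set $K\subset D\cap\{\beta\ne0\}$ such that, for every $\mu\in\mathcal N$:*

*(i) under $\nu_\mu$, the set $K$ is an excited unstable set with exponent $a$ and coordinate $y$;*

*(ii) on every data path with empirical limit $\nu_\mu$ in $\mathcal P_4$, and for all $\beta_0\ne0$ and $P_0>0$, either $\beta_k\to\beta^*$, or $\beta_k\to-\beta^*$, or $x_k$ eventually stays in $K$.*

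*Proof.* **Step 1: The set $K$.** Let $K=\{\operatorname{dist}(\beta,S)\le\varepsilon,\ \|R-I\|\le\varepsilon\}$. Regard $\mathbf e_1$ as a vector in the state space. Let $Q$ equal $1$ on $\mathbf e_1$ and $-I/10$ on its orthogonal complement.

On $S\times\{I\}$, with $\mu=\mu_0$, we have $A=\operatorname{diag}(J,-I)$. By Lemma 4,
$$A^\top Q+QA-2aQ\ge\min\{2(\lambda-a),\,a/5\}\,I.$$
At the same points, $\partial_yH=(\phi\,\psi'_{\beta^\top\phi}(y),0)$ when $\gamma=0$. The form $Q$ is positive on this vector if $(\mathbf e_1^\top\phi)^2>\|\phi\|^2/2$ and $y\,\beta^\top\phi\ne0$. This event has positive probability.

The integral $\int\min\{1,\max(Q[\partial_yH],0)\}\,d\nu_\mu$ is continuous in $(x,\mu)$. Also, $x,x'\in K$ and $Q[x-x']\ge0$ imply $\|x-x'\|\le7\varepsilon$. By compactness of $S$, (i) holds for small $\varepsilon$ and $\mathcal N$.

Shrink them further so that the following hold for $\mu\in\mathcal N$.

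- The closed $\varepsilon$-neighborhoods of $0$, $\beta^*$, $-\beta^*$ and $S$ are disjoint, and $\|G_\mu-I\|<\varepsilon$.
- For $\|R-I\|\le\varepsilon$, the symmetric part of $R^{-1}\partial_\beta f_\mu$ is at least $cI$ in the neighborhood of $0$, and at most $-cI$ in those of $\pm\beta^*$.

**Step 2: Boundedness and averaging.** From (3),
$$P_{k+1}^{-1}\beta_{k+1}=P_k^{-1}\beta_k+\phi_k\,\psi_{\beta_k^\top\phi_k}(y_{k+1}).\tag{10}$$
Multiplying by $\beta_k^\top$ and using $s\psi_s(y)\ge0$ shows inductively that $\beta_k\ne0$. We have $R_k\to G_\mu$, and summing (10) gives
$$\limsup_k\|\beta_k\|\le\|G_\mu^{-1}\|\int\|\phi\||y|\,d\nu_\mu.$$
So $\beta_k$ eventually lies in a closed ball $\mathcal B$ that does not depend on $\mu\in\mathcal N$.

Let $\Phi_t^\mu$ be the flow of $G_\mu^{-1}f_\mu$, and put $\Phi_t=\Phi_t^{\mu_0}$. By Lemma 1, the motion over late windows is an Euler scheme with local error $o(\tau)$. Gronwall's inequality, followed by $\tau\to0$, gives
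$$\sup_{0\le t\le1}\|\beta_{\lceil e^tn\rceil}-\Phi_t^\mu(\beta_n)\|\to0.\tag{11}$$

**Step 3: Approach to $Z$.** Choose an open set $Z'\supset Z$ such that $\Phi_t(Z')$ is within $\varepsilon/2$ of $Z$ for $0\le t\le1$. The decrease $\mathcal D(\beta)=V(\beta)-V(\Phi_1(\beta))$ is continuous, nonnegative, and positive off $Z$. By symmetry, $V(Z)$ has at most three elements.

Choose $\kappa>0$ such that these values are more than $4\kappa$ apart and $\mathcal D\ge4\kappa$ on $\mathcal B\setminus Z'$. Choose $0<\eta<\kappa/2$ such that $\mathcal D\ge2\eta$ at all points of $\mathcal B$ where $V$ is at distance at least $\kappa/2$ from $V(Z)$.

Let $n_{j+1}=\lceil en_j\rceil$ and $V_j=V(\beta_{n_j})$. After shrinking $\mathcal N$, (11) gives
$$V_{j+1}\le V_j-\mathcal D(\beta_{n_j})+\eta$$
for all large $j$. Consequently $V_j$ can no longer cross upward any of the levels $v\pm\kappa$, $v\in V(Z)$. It eventually stays in one of the intervals cut out by these levels. That interval must be of the form $(v-\kappa,v+\kappa]$, since elsewhere $V_j$ falls by at least $\eta$ at each step.

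If $\beta_{n_j}\notin Z'$, then $V_j$ would fall by more than $2\kappa$. Hence $\beta_{n_j}\in Z'$ eventually. By (11), for small $\mathcal N$, the whole sequence $\beta_k$ is eventually within $\varepsilon$ of $Z$. Its increments tend to zero, because convergence of the averages of $\|\xi_k\|^4$ implies $\gamma_k\|\xi_k\|^4\to0$. It therefore stays in a single one of the four neighborhoods.

**Step 4: The four cases.** In the neighborhood of $S$ we have $x_k\in K$ eventually. In the neighborhood of $\beta^*$ or $-\beta^*$, the flow $\Phi^\mu$ contracts toward that point, and (11) gives convergence.

Suppose finally that $\beta_k$ stays near $0$. The $\beta$-component of $H$ vanishes at $\beta=0$. Thus $\beta_{k+1}=(I+\gamma_kA_k)\beta_k$, where $A_k$ is its $\beta$-derivative averaged over $[0,\beta_k]$. Apply Lemmas 1 and 2 with $\delta=0$ and
$$\bar A=R_n^{-1}\int_0^1\partial_\beta f_\mu(t\beta_n)\,dt.$$
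For small $\tau$ and all large $n$, they give $\|\beta_{n^+}\|\ge(1+c\tau/2)\|\beta_n\|$. This is impossible, since $\beta_n$ is bounded and never zero. ∎

***Proof of Theorem 2.*** Take $\mathcal N$ and $K$ from Proposition 1 with $a=\lambda/2$. Given the earlier data, $\phi_0$ has a density. Given also $\phi_0$, the output $y_1$ has a Gaussian mixture density. So Assumption 1 holds. Theorem 1(i) excludes the third alternative in Proposition 1(ii). ∎

***Proof of Theorem 3.*** For bounded continuous $F$, the martingale strong law shows that the averages of
$$F(\phi_k,y_{k+1})-\mathbb E[F(\phi_k,y_{k+1})\mid\mathcal F_k]$$
tend to zero. Using a countable family of such $F$ and the bound $\|\zeta_k\|^4\le C(\|\phi_k\|^4+w_{k+1}^4)$, we find that the data a.s. have empirical limit $\nu_{\mu_0}$ in $\mathcal P_4$.

Choose $a\in(r,\lambda)$. By Proposition 1, it suffices to show that each set $\mathcal T$ of Lemma 3 has probability zero.

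Fix $n>N$ and a string in $\{0,1\}^{l_n}$. Form the data up to time $n$ from this string, $U$, the labels and the noises. Condition on $U$, all the labels, and all the noises except $w_{N+1}$. Then $w_{N+1}$ is still standard normal, and in these data it affects only $y_{N+1}$.

By (6) with $\delta=0$, the values of $w_{N+1}$ for which these data begin a path in $\mathcal T$ lie in an interval of length $Cn^{-a}$. A union bound over the strings gives
$$\mathbb P(\mathcal T)\le C\,2^{l_n}n^{-a}\le n^{r-a+o(1)}\to0.\qquad∎$$

### C. Proof of Theorem 4

We keep the normalization of Section V-B. Put $T=(\log2)/r$, so that $e^{\lambda T}<2$.

**Step 1: Steering the averaged dynamics.** Let $x^\circ=(\rho\mathbf e_2,I)$. For $\phi$ with coordinates $X_1,\dots,X_d$, define
$$\chi(\phi)=\operatorname{sgn}\big(X_1[M(\rho X_2,bX_1)-\rho X_2]\big),\qquad g_\vartheta=(1+\vartheta\chi)\bar g,\quad|\vartheta|\le\tfrac12.$$
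The function $\chi$ is odd in $X_1$. So $g_\vartheta$ is a density, and the law of $\|\phi\|$ under it does not depend on $\vartheta$.

The mean field under $g_\vartheta$ is $C^1$ in $(x,\vartheta)$. At $x^\circ$, its $\mathbf e_1$-component equals $c_0\vartheta$, where
$$c_0=\mathbb E\big|X_1[M(\rho X_2,bX_1)-\rho X_2]\big|>0.$$
Positivity holds because $M(s,u)$ is strictly monotone in $|u|$ for $s\ne0$.

Near $x^\circ$, write $\beta=u\mathbf e_1+(\rho+s_1)\varpi$ with a unit vector $\varpi\perp\mathbf e_1$, and put $s=(s_1,R-I)$. Let $(u',s',\varpi')$ be the image of $(u,s,\varpi)$ under the time-$T$ map of the mean field. When $\vartheta=0$, this map fixes every point $(0,0,\varpi)$.

Linearize using Lemma 4, and put $c_T=c_0(e^{\lambda T}-1)/\lambda$ and $E=|u|+\|s\|+|\vartheta|$. There are constants $\varrho_0<1$ and $C_1$ such that, for any $\eta>0$,
$$\begin{aligned}|u'-e^{\lambda T}u-c_T\vartheta|&\le\eta E,\\ \|s'\|&\le\varrho_0\|s\|+C_1|\vartheta|+\eta E,\\ \|\varpi'-\varpi\|&\le C_1E\end{aligned}\tag{12}$$
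in a sufficiently small neighborhood of $(x^\circ,0)$.

**Step 2: The feedback law.** Fix $\varrho$ with
$$\max\{\varrho_0,\ e^{\lambda T}/2,\ e^{-T/4}\}<\varrho<1.$$
Put $\kappa=e^{\lambda T}/(2c_T)$, $\varepsilon_j=\varepsilon_0\varrho^j$ and $P_0=I/n_0$. The constants $\varepsilon_0$ and $n_0$ are chosen in Step 3.

The data are produced in rounds $n=n_0,n_0+1,\dots$. Epoch $j$ consists of the rounds $n_j\le n<n_{j+1}$, where $n_j=\lceil n_0e^{jT}\rceil$. Let $u_j$ be the first coordinate of the estimate at the start of epoch $j$. The only feedback in that epoch is the sign of $u_j$, with zero counted as positive. Set
$$\vartheta_j=-\kappa\varepsilon_j\operatorname{sgn}u_j.$$
Each round of the epoch draws a fresh $\phi\sim g_{\vartheta_j}$ and uses it as the next regressor.

There is one exception, needed only for (b). In the first round of epoch $j$, an independent fair coin $\iota_j\in\{0,1\}$ is tossed. If $\iota_j=1$, the round is split into two time steps, each with regressor $\phi/\sqrt2$.

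Let $U$ contain the coins and the random numbers used for sampling. At most $T^{-1}\log k+O(1)$ bits have been used by time $k$, so the feedback rate is at most $r$.

**Step 3: Proof of (c).** Set $R=P^{-1}/n$ at the start of round $n$. An ordinary round is then a step of (2) with gain $1/(n+1)$.

Suppose that epoch $j$ starts in a fixed compact neighborhood of $x^\circ$. Stop the recursion when it leaves a larger compact subset of $D$ whose interior contains the corresponding ODE trajectories up to time $T$. It differs from the Euler scheme of the mean field by three terms:

- a martingale with second moment $O(1/n_j)$, since $\|H(x,0,\xi)\|\le C(1+\|\xi\|^2)$;
- the terms $\gamma[H(x,\gamma,\xi)-H(x,0,\xi)]=O(\gamma^2(1+\|\xi\|^4))$, whose norms have total expectation $O(1/n_j)$;
- the first round, whose displacement has expected norm $O(1/n_j)$ whether or not it is split.

Apply the inequalities of Doob, Markov and Gronwall. With conditional probability at least $1-Cn_j^{-1/2}$, the state stays within $Cn_j^{-1/4}$ of the ODE trajectory throughout the epoch. Here $C$ does not depend on $j$ or $n_0$. Call such an epoch good.

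Choose $C_2$ with $\varrho_0C_2+C_1\kappa<\varrho C_2$. We claim that good epochs preserve the bounds
$$|u_j|\le\varepsilon_j,\qquad\|s_j\|\le C_2\varepsilon_j,\tag{13}$$
where $s_j$ now denotes the value of $s$ at the start of epoch $j$. Under (13),
$$|e^{\lambda T}u_j+c_T\vartheta_j|\le\tfrac12e^{\lambda T}\varepsilon_j,\qquad E\le(1+C_2+\kappa)\varepsilon_j.$$
Choose $\eta$ so small that (12), with an additional error $\eta\varepsilon_j$ in each line, implies (13) at $j+1$. The vector $\varpi$ moves by $O(\varepsilon_j)$ in a good epoch, hence by $O(\varepsilon_0)$ in total. Choose $\varepsilon_0$ so small that $\kappa\varepsilon_0\le\frac12$ and the state cannot leave the region where (12) holds.

Finally choose $n_0$ so large that the error in a good epoch is at most $\eta\varepsilon_j$ for every $j$, and $\sum_jCn_j^{-1/2}\le\epsilon$. This is possible because $e^{-T/4}<\varrho$.

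For every $\beta_0$ close enough to $\rho\mathbf e_2$, all epochs are then good with probability at least $1-\epsilon$. On this event the state moves by $O(\varepsilon_j)$ during epoch $j$, so it converges. By (13), the limit of $\beta_k$ lies in $S$.

**Step 4: Proof of (a).** The norms of the vectors drawn in successive rounds are i.i.d., with the law that $\|\phi\|$ has under $\mu_0$. This gives uniform integrability of $\|\phi_k\|^4$, and convergence of its time averages, because only $O(\log k)$ rounds are split by time $k$. Weak convergence of the empirical laws follows from $\vartheta_j\to0$ and the martingale strong law.

Epoch $j$ starts at time $n_j-n_0+D_j$, where $D_j=\sum_{i<j}\iota_i$ is binomial. For large $k$, only one $j$ can have its split round at time $k$, and this has probability $O(j^{-1/2})$. Conditioning on the coins now shows that the density of $\phi_k$ converges pointwise to $\bar g$.

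Part (b) is proved in the Appendix. ∎

## VI. Conclusion

Stationarity and conditional densities are enough for a recursive algorithm to avoid its excited unstable equilibria. Asymptotic stationarity is not enough, and for online EM the critical feedback rate equals the unstable eigenvalue of the saddle points. We have not settled the case $r=\lambda$. It also remains open whether Theorem 2 holds when the regressor is an arbitrary deterministic function of the past.

## Appendix

*Proof of Lemma 1.* If $F$ depends only on $s$, then $\sum_{k<n}F(s_k)=n\bar F+o(n)$. Summation by parts gives $\sum_W\gamma_kF(s_k)\to\tau\bar F$.

In general, let $\omega_\varrho(s)$ be the maximum of $\|F(x,\gamma,s)-F(x',0,s)\|$ over $x,x'\in\mathcal C$ with $\|x-x'\|\le\varrho$ and $\gamma\le\min\{\varrho,\frac12\}$. It is continuous and has the same growth as $F$. By dominated convergence, $\varepsilon_F(\varrho):=\int\omega_\varrho\,d\nu\to0$.

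The first case, applied to $\omega_\varrho$ and to $F(x,0,\cdot)$ on finite nets of $\mathcal C$, shows that $\sum_W\gamma_kF(x,0,s_k)\to\tau\bar F(x)$ uniformly in $x$. For large $n$, replacing $F(u_n,0,s_k)$ by $F(u_k,\gamma_k,s_k)$ costs at most $\omega_\varrho(s_k)$. This proves (5). ∎

*Proof of Lemma 2.* Gronwall's inequality gives $\|\Delta_k-\Delta_n\|\le2B\tau(\|\Delta_n\|+\delta)$ on the window. Insert this bound in
$$\Delta_{n^+}-\Delta_n=\sum_W\gamma_k\big[A_k\Delta_n+A_k(\Delta_k-\Delta_n)+r_k\big].\qquad∎$$

*Proof of Lemma 4.* The function $M$ is odd in $s$ and even in $u$. Its derivative
$$M_s=\mathbb E\big[(u+w)^2\operatorname{sech}^2(s(u+w))\big]$$
is strictly decreasing in $|s|$. Hence $M/s$ decreases strictly from $1+u^2$ to $0$ as $|s|$ grows, and $M_s<M/s$ for $s\ne0$. The function $\psi_s'(y)$ is odd in $y$ and has the sign of $sy$. Hence $M_u$ has the sign of $su$.

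Let $\beta=t\mathbf u_1$ with $t>0$, and write $\beta^*=b_1\mathbf u_1+b_2\mathbf u_2$ with $\mathbf u_1,\mathbf u_2$ orthonormal. By symmetry, $f(\beta)$ lies in their span. By rotation invariance,
$$\mathbf u_2^\top f(\beta)=\mathbb E[X_2M(tX_1,b_1X_1+b_2X_2)].\tag{14}$$
The right side is twice the integral over $\{X_1,X_2>0\}$ of
$$X_2\big[M(tX_1,b_1X_1+b_2X_2)-M(tX_1,b_1X_1-b_2X_2)\big].$$
It therefore has the sign of $b_1b_2$. So every zero of $f$ is parallel or orthogonal to $\beta^*$.

Along each ray, $\mathbf u_1^\top f(t\mathbf u_1)/t$ decreases strictly from a positive value to $-1$. Its unique zero is $t=b$ in the parallel case and $t=\rho$ in the orthogonal case. This identifies $Z$.

Next, $J=\mathbb E[\phi\phi^\top(M_s-1)]$. At $0$, the scalar factor is $(\beta^{*\top}\phi)^2>0$ a.s. Differentiating $M(u,u)=u$ shows that at $\pm\beta^*$ it is $-M_u(u,u)<0$ a.s., where $u=\beta^{*\top}\phi$.

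On $S$ it suffices to consider $\rho\mathbf e_2$, where $J$ is diagonal by symmetry. We have $J_{22}<0$ because $M_s<M/s$. For $j\ge3$, $J_{jj}=0$ because $f$ vanishes on $S$. To find $J_{11}$, use (14) with $t=\rho$ and
$$\mathbf u_1=\mathbf e_1\sin\alpha+\mathbf e_2\cos\alpha,\qquad \mathbf u_2=\mathbf e_1\cos\alpha-\mathbf e_2\sin\alpha.$$
Differentiating at $\alpha=0$ gives $\rho J_{11}=b\,\mathbb E[X_1X_2M_u(\rho X_1,bX_2)]>0$, so $J_{11}=\lambda$.

Finally, let $b\to\infty$. For every $t>0$, dominated convergence gives $b^{-1}\mathbb E[X_1M(tbX_1,bX_2)]\to\mathbb E|X_1X_2|$. Monotonicity along the ray then gives $\rho/b\to\mathbb E|X_1X_2|$. Also $M_u(\rho X_1,bX_2)\to\operatorname{sgn}(X_1X_2)$ boundedly. Thus $\lambda\to1$. ∎

*Proof of Corollary 1.* Use the state $(\beta,\theta,R)$. With equal weights, $\mathbb E[y\mid\phi]=\theta^{*\top}\phi$, so the LS formula gives $\theta_k\to\theta^*$ on every typical path. Steps 2–4 of Proposition 1 therefore apply, with the convergent sequence $\theta_k$ treated like $R_k$.

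In Step 1, add the condition $\|\theta-\theta^*\|\le\varepsilon$ to $K$, and define $Q$ in the same way. At $\theta^*$, the $\theta$-derivative of the $\beta$-field is
$$-R^{-1}\mathbb E\big[\phi\phi^\top\psi'_{\beta^\top\phi}(z\beta^{*\top}\phi+w)\big]=0,$$
because $\psi_s'$ is odd. So $A=\operatorname{diag}(J,-I,-I)$ at the saddle points, and (U1) holds as before.

At these points $\partial_yH=(\phi\psi',\phi,0)$. The form $Q$ is positive on this vector if $(\mathbf e_1^\top\phi)^2>\|\phi\|^2/2$, $\beta^\top\phi\ne0$ and $|y|$ is large, since then $|\psi'|$ is close to $1$. This gives (U2). The proofs of Theorems 2 and 3 now apply unchanged. ∎

*Proof of Theorem 4(b).* A round adds $\phi\phi^\top$ to $P^{-1}$ whether or not it is split. By (10), it adds $Y\phi$ to $P^{-1}\beta$, where
$$Y=\psi_s(y)\ \ \text{if unsplit},\qquad Y=\frac{\psi_{s/\sqrt2}(y)+\psi_{s'/\sqrt2}(y')}{\sqrt2}\ \ \text{if split}.$$
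Here $s$ and $s'$ are the values of $\beta^\top\phi$ before the round and after its first half.

Let $\mathcal S$ be the $\sigma$-algebra generated by the pairs $(\phi,Y)$ of all rounds. Let $q_0,q_1$ be the conditional densities of $Y$ in the two cases, given $\phi$ and the earlier rounds. Later rounds depend on a coin only through the corresponding $Y$, so each coin enters a single factor of the joint law. Given $\mathcal S$, the coins are therefore independent, with
$$\pi_j=\mathbb P(\iota_j=1\mid\mathcal S)=\frac{q_1(Y)}{q_0(Y)+q_1(Y)}.$$
The conditional mean of $\pi_j(1-\pi_j)$, given $\phi$ and the earlier rounds, is at least $\frac14\int\min(q_0,q_1)$.

By (a), the data have empirical limit $\nu_{\mu_0}$, as in the proof of Theorem 3. Proposition 1 shows that $\beta_k$ a.s. eventually lies in a fixed compact set not containing $0$. Also $P_k\to0$ and $g_\vartheta\ge\bar g/2$. Hence there is a constant $L$ such that, in all late epochs, the event $\{\|\phi\|\le L,\ s\in[1/L,L]\}$ has conditional probability at least $c$.

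On this event, both $q_0$ and $q_1$ are bounded below on $[2,3]$. For $q_0$, note that $\psi_s$ maps $(0,\infty)$ increasingly onto itself with derivative at most $2$, and that the density of $y$ is bounded below on compact sets. For $q_1$, restrict to $|y|\le1$. Then $\psi_{s/\sqrt2}(y)\in[0,1]$ and $s'\in[1/(2L),2L]$, and the same argument applies to $y'$. The conditional Borel–Cantelli lemma now gives
$$\sum_j\pi_j(1-\pi_j)=\infty\quad\text{a.s.}$$

Given $\mathcal S$, the variable $D_j=\sum_{i<j}\iota_i$ is a sum of independent Bernoulli variables. Its law is unimodal, and by the central limit theorem its largest atom $\delta_j$ tends to $0$ a.s. By unimodality, the total variation distance between the conditional laws of $D_j$ and $D_j+1$ equals $\delta_j$.

For $k\ge n_j-n_0+j$, the sequence $(\phi_k,\phi_{k+1},\dots)$ is a fixed measurable function of $\mathcal S$, the coins $(\iota_i)_{i\ge j}$, and the integer $k-D_j$. The distance in (b) is thus at most $\mathbb E\delta_j$, which tends to zero. ∎
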